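# The Limits of Asynchrony in Matrix Exponential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix exponential learning is a distributed method for stochastic semidefinite programming, designed to work without coordination between the agents. Its discounted form finds only an approximate solution. We show that removing the discount can destroy its tolerance of asynchrony: with two agents, exact gradients, no delays and standard step-sizes, the method can stay bounded away from the unique minimizer of a convex function with Lipschitz gradient. This happens even though both agents have asymptotic update frequency 1/2 and wait only $n^{o(1)}$ epochs between updates. On the other hand, we prove almost sure convergence to the solution set under a regularity condition that covers bounded waiting times and different step-size exponents. With a fixed positive discount, we prove convergence under every schedule in which each agent's steps have infinite sum. Finally, we exhibit a multi-antenna multiple access channel on which asynchrony alone keeps the undiscounted method below capacity forever.

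## 1. Introduction

In many wireless and signal processing problems, several agents each control a positive-semidefinite matrix and seek to minimize a common convex cost from noisy gradient measurements. In matrix exponential learning, each agent accumulates its gradients in a score matrix and plays the normalized exponential of that score. Much of the method's appeal is that every agent can follow its own timer.

Gaujal and Mertikopoulos [7] analyzed a version in which scores are discounted at a rate $\tau>0$. They proved convergence to an entropy-regularized solution, including for Markovian update schedules with step-sizes $1/n$, and left the case $\tau=0$ to future work. Later results on that case have been positive. Mertikopoulos and Moustakas [11] treated sum rate maximization with synchronous or Markovian updates. Li and Assaad [9] treated globally stable equilibria when agents update independently with a common probability. Mertikopoulos, Belmega, Negrel and Sanguinetti [10], who use a trace inequality constraint, state that their convergence theorems persist whenever delays are bounded and every agent has positive lower update frequency. On simplices, Krichene, Krichene, Dong and Bayen [8] obtained convergence in expectation for synchronous agents with different polynomial step-sizes.

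The usual analysis of asynchronous schemes compares them with an averaged dynamics in which the agents move at fixed relative speeds [6]. It does not apply when these speeds keep fluctuating. One might expect fluctuations to be harmless, since the cost is convex and decreases along the mean dynamics at any speeds. We show that they are not, even when the agents' update counts are asymptotically equal (Theorem 3.1). We then prove that exact optimization is restored if each agent's steps are spread regularly in time, however different their sizes (Theorem 3.2), and that the discounted method needs no regularity at all (Theorem 3.4). Section 4 gives a second counterexample, for the sum rate objective that motivated the method.

Our counterexamples are in the tradition of Powell's cycling example [12], of spiralling gradient trajectories [1], and of the convex interpolation constructions of Bolte and Pauwels [5]. Anagnostides, Panageas, Patris and Sandholm [2] recently showed that follow-the-regularized-leader with Euclidean regularization can fail to approach stationary points. In our examples the regularizer is entropic, the problem is convex, and the synchronous algorithm succeeds, so the failure is due to the schedule.

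## 2. Problem Formulation and Preliminaries

### 2.1. The core problem

Hermitian matrices, and tuples of them, carry the trace inner product and the Frobenius norm. Agent $k=1,\dots,K$ controls an element of
$$\mathcal X_k=\{X_k\in\mathbb C^{M_k\times M_k}:X_k\succeq0,\ \operatorname{tr}X_k=1\}.$$
The goal is to minimize $F$ over $\mathcal X=\prod_k\mathcal X_k$. Throughout, $F$ is convex with Lipschitz gradient on a convex neighborhood of $\mathcal X$. We write
$$V_k=\nabla_{X_k}F,\qquad A_k(X)=V_k(X)-\langle V_k(X),X_k\rangle I .$$
For a sufficiently large $L$ and all $X,Z\in\mathcal X$,
$$F(Z)\ge F(X)+\sum_k\langle A_k(X),Z_k\rangle+\frac1{2L}\|V(Z)-V(X)\|^2. \tag{2.1}$$
To see this, apply the descent lemma to $F-\langle V(X),\cdot\rangle$ at $Z$, with a step short enough to stay in the neighborhood.

Let $\Phi(Y)=\log\operatorname{tr}e^Y$ and $Q(Y)=\nabla\Phi(Y)=e^Y/\operatorname{tr}e^Y$. By Duhamel's formula and Hölder's inequality, the first three derivatives of $\Phi$ are bounded. If $y_i$ and $x_i$ are the eigenvalues of $Y$ and $Q(Y)$, then in an eigenbasis
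$$\langle W,DQ(Y)W\rangle=\min_{c\in\mathbb R}\sum_{i,j}|W_{ij}-c\delta_{ij}|^2\,\frac{x_i-x_j}{y_i-y_j},$$
where the quotient is $x_i$ if $y_i=y_j$. Thus $DQ(Y)\succeq0$, with kernel $\mathbb RI$. Moreover,
$$\|DQ(Y)\|\le C/g\quad\text{if the top eigenvalue of $Y$ exceeds all others by at least }g\ge1. \tag{2.2}$$

### 2.2. Asynchronous learning

For a discount rate $\tau\ge0$, we study the recursion
$$Y_k(n+1)=Y_k(n)-\gamma_k(n)\big(\hat V_k(n)+\tau Y_k(n)\big),\qquad X_k(n)=Q(Y_k(n)). \tag{XL}$$
Here $\gamma_k(n)\ge0$ vanishes when agent $k$ does not update at epoch $n$. The feedback is
$$\hat V_k(n)=V_k\big(X_1(n-d_{k1}(n)),\dots,X_K(n-d_{kK}(n))\big)+\xi_k(n).$$

**Assumption 1.** There is a filtration $(\mathcal F_n)$ for which $Y(n)$, $\gamma_k(n)$, $d_{kl}(n)$ and $\xi_k(n-1)$ are $\mathcal F_n$-measurable. The delays are bounded, $\mathbb E[\xi_k(n)\mid\mathcal F_n]=0$, and $\mathbb E[\|\xi_k(n)\|^2\mid\mathcal F_n]$ is bounded. Almost surely, $\sum_n\gamma_k(n)^2<\infty=\sum_n\gamma_k(n)$ for each $k$.

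Let $n_k$ be the number of updates of agent $k$ up to epoch $n$. We say that the agent uses *local step-sizes* $\gamma_m$ if its $m$-th update has step $\gamma_m$.

## 3. Algorithms and Results

### 3.1. Main results

Our first result is that the undiscounted algorithm can fail under very mild asynchrony.

**Theorem 3.1.** *Let $0<a<1$, $K=2$ and $M_1=M_2=6$. There are an objective $F$ as in Section 2.1, with a unique minimizer on $\mathcal X$, and a deterministic update schedule such that:*

1. *$n_k/n\to1/2$ for both agents;*
2. *at epoch $n$, each agent waits at most $\exp\big(O((\log n)^{14/15})\big)$ epochs for its next update;*
3. *if (XL) is run from $Y(0)=0$ with $\tau=0$, local step-sizes $m^{-a}$, no noise and no delays, then*
$$\lim_{n\to\infty}F(X(n))>\min_{\mathcal X}F.$$

To state the positive result, divide the epochs, from some point on, into consecutive finite *rounds* $j=1,2,\dots$. For an interval $I$ of rounds, let $\Gamma_k(I)$ be the sum of the steps of agent $k$ during $I$. We call the steps *regular* if the rounds and a constant $C$ can be chosen so that $0<\Gamma_k(\{j\})\le C$ and
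$$\frac1C\Big(\frac{|J|}{|I|}\Big)^{C}\le\frac{\Gamma_k(J)}{\Gamma_k(I)}\le C\Big(\frac{|J|}{|I|}\Big)^{1/C} \tag{R}$$
for all $k$, all $j$, and all nonempty finite intervals $J\subseteq I$. The rounds and $C$ may depend on the sample path. This condition never compares the steps of two different agents.

**Theorem 3.2.** *Let $\tau=0$. If Assumption 1 holds and the steps are almost surely regular, then $F(X(n))\to\min_{\mathcal X}F$ almost surely. In particular, the last iterate converges to the solution set.*

**Corollary 3.3.** *Let $\tau=0$, let Assumption 1 hold, and let agent $k$ use local step-sizes $c_km^{-a_k}$ with $c_k>0$. The conclusion of Theorem 3.2 holds in each of the following cases:*

1. *all $a_k\in(1/2,1)$, and waiting times are bounded (partial asynchrony in the sense of [4]);*
2. *all $a_k\in(1/2,1)$, and the set of updating agents is an irreducible Markov chain in which each agent belongs to some state;*
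3. *all $a_k=1$, and $\liminf n_k/n>0$ for every $k$.*

*Proof.* If $\Gamma_k(\{j\})\asymp j^{-b}$ with $0\le b<1$, then $\Gamma_k(I)\asymp|I|(\max I)^{-b}$, which implies (R). In case 1, rounds of fixed length give $b=a_k$. In case 2, use the rounds $[j^2,(j+1)^2)$. Exponential concentration for finite chains and the Borel–Cantelli lemma show that each agent eventually makes $\asymp j$ updates in round $j$, so $b=2a_k-1$. In case 3, the rounds $[q^j,q^{j+1})$ with $q$ large give $b=0$. ∎

With a positive discount, no condition on the schedule beyond Assumption 1 is needed. Put $F_\tau(X)=F(X)+\tau\sum_k\operatorname{tr}(X_k\log X_k)$.

**Theorem 3.4.** *Let $\tau>0$. Under Assumption 1, $X(n)$ converges almost surely to the unique minimizer of $F_\tau$ on $\mathcal X$.*

*Remark 3.1.* In [7], the discount is introduced to keep the scores bounded. Theorems 3.1 and 3.4 show that it also buys tolerance of arbitrary schedules, at a cost of at most $\tau\sum_k\log M_k$ in the objective.

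*Remark 3.2.* By Corollary 3.3 and Theorem 3.1, positive update frequencies suffice for the local step-sizes $m^{-a}$, $1/2<a\le1$, exactly when $a=1$.

### 3.2. Failure with equal update frequencies

The proof of Theorem 3.1 has three parts. We first write down a continuous trajectory of scores and gradients. We then find a convex function with these gradients. Finally, we perturb that function so that the discrete algorithm follows the trajectory forever.

The difficulty is that the agents must keep moving while the objective decreases by only a finite amount. We achieve this by superposing a fast rotation, along which the objective is almost flat, on a slow loop.

Label the agents $k=\pm$. The trajectory has a parameter $s\ge s_0$ and involves a constant $\Lambda$. We choose $\Lambda$ large first and $s_0$ large afterwards. In this subsection, $o(1)$ tends to zero as $s_0\to\infty$, uniformly over parameter values beyond $s_0$.

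**The clocks.** Define the $2\pi$-periodic functions
$$p_\pm(t)=1\pm\tfrac12\sin t,\qquad \ell_\pm(t)=\pm\cos t-\tfrac18\sin2t,$$
and let $b_\pm$ be $e^{\ell_\pm}$ divided by its mean. Translation by $\pi$ exchanges the two signs, and
$$p_++p_-=2,\qquad p_+\ell_+'+p_-\ell_-'=-\tfrac12. \tag{3.1}$$
The second identity drives the construction: each $\ell_k'$ has mean zero, yet a positive combination of the two is negative everywhere.

**The slow loop.** Let
$$\omega=s^{7/8},\quad \theta=\int_0^s\omega,\quad \Theta=\int_0^s\omega^2,\quad f=e^{i\theta},\quad x=\big(\tfrac14e^{is},\,s^{-1/8}e^{is^{1/3}}\big)\in\mathbb C^2 .$$
Write $d=|x(t)-x(s)|$ and $h=t-s$. Then $d\asymp|h|$ if $|h|\le1$, while
$$\omega(s)^{-2}+\omega(t)^{-2}+\Big|\int_s^t\omega^{-2}\Big|=o(d^2)\qquad\text{if }|h|\ge1. \tag{3.2}$$
To check (3.2), take $h\ge1$. The left side is $O(\min\{hs^{-7/4},s^{-3/4}\})$. The second coordinate of $x$ gives $d^2\gtrsim hs^{-19/12}$, through its argument if $h\le s^{2/3}$ and through its modulus if $s^{2/3}\le h\le s$. If $h\ge s$, it gives $d^2\gtrsim s^{-1/4}$.

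**The scores.** Put $\psi_k(s)=s^{15/16}+\omega\,\ell_k(s)$. Choose functions $\zeta_k,\eta_k$ with values in $\mathbb C^2$, and $R_k>0$, such that
$$\zeta_k'=b_k(\Theta)x',\qquad \eta_k'=b_k(\Theta)x'f^2,\qquad(\log R_k)'=b_k(\Theta)\psi_k',$$
$$\zeta_k=x+O(\omega^{-2}),\qquad \eta_k=\frac{x'f^2}{2i\omega}+O(\omega^{-2}),\qquad\log R_k=\psi_k+O(\omega^{-1}). \tag{3.3}$$
To obtain such primitives, split $b_k=1+(b_k-1)$ and integrate each oscillatory term by parts four times. Use periodic mean-zero primitives of $b_k-1$ when that factor is present, and of $e^{2i\theta}$ otherwise. Each step gains at least a factor $\omega^{-1}$. The remaining integrand is $O(\omega^{-4})$, and its integral over $[s,\infty)$ is $O(\omega^{-2})$.

Identify $\mathbb R^6$ with the pairs $(z,y)\in\mathbb C\times\mathbb C^2$, and identify real quadratic forms with real symmetric matrices. The real-linear map $B_kz=\zeta_kz-\eta_k\bar z$ satisfies
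$$B_k'z=2i\,b_k(\Theta)\,x'f\operatorname{Im}(z\bar f).$$
Define
$$\rho_k=\frac{\omega R_kb_k(\Theta)}{p_k(s)},\qquad \varepsilon_k=\Lambda\omega^{-4}p_k(\Theta),\qquad g_k=\varepsilon_k\rho_k,$$
$$G_k(s)[z,y]=R_k|y-B_kz|^2+g_k\operatorname{Im}(z\bar f)^2 .$$
We have $e^{2\omega}\le g_k=o(R_k)$. The kernel of $G_k$ is spanned by $u_k=(f,B_kf)$, and its other eigenvalues are $\gtrsim g_k$. Let
$$\nu_k=|u_k|^{-2}=\tfrac{16}{17}+o(1),\qquad U_k=\nu_ku_ku_k^\top\in\mathcal X_k.$$
Both $\nu_k'$ and $U_k'$ are $O(\omega)$.

Agent $k$ is meant to have score $-G_k(s)$ and to accumulate step-size at rate $\rho_k(s)$. The gradient it must receive is therefore $A_k(s):=G_k'/\rho_k$. Differentiating gives
$$\begin{aligned}A_k(s)[z,y]={}&\alpha_k|y-B_kz|^2-\frac{4p_k(s)}{\omega}\langle y-B_kz,\,ix'f\rangle_{\mathbb R}\operatorname{Im}(z\bar f)\\&+\beta_k\operatorname{Im}(z\bar f)^2-2\varepsilon_k\omega\operatorname{Im}(z\bar f)\operatorname{Re}(z\bar f).\end{aligned} \tag{3.4}$$
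Since $\rho_k'/\rho_k=\omega^2\ell_k'(\Theta)+O(\omega)$, the coefficients are
$$\begin{aligned}\alpha_k&=p_k(s)\psi_k'/\omega=p_k(s)\ell_k'(s)+O(\omega^{-1}),\\ \beta_k&=\varepsilon_k'+\varepsilon_k\rho_k'/\rho_k=\Lambda\omega^{-2}\big[p_k'(\Theta)+p_k(\Theta)\ell_k'(\Theta)+O(\omega^{-1})\big].\end{aligned} \tag{3.5}$$
The intended value of the objective is
$$\bar F(s)=\int_s^\infty\delta,\qquad \delta=2\omega^2\sum_k\varepsilon_k\nu_k=O(\omega^{-2}).$$

**Lemma 3.5.** *For suitable $\Lambda$, there is a constant $C$ such that, for all large $s_0$ and all $s,t\ge s_0$,*
$$\|A(t)-A(s)\|\le Cd,\qquad \bar F(t)-\bar F(s)-\langle A(s),U(t)-U(s)\rangle\ge d^2/4 .$$

*Proof.* The exact expressions above show that $B_k'$, $\alpha_k'$ and $\beta_k'$ are bounded, and then (3.4) shows that $A_k'$ is bounded. This proves the first inequality for $|h|\le1$. Up to an error $O(\omega^{-1})$, the form $A_k(s)$ equals $p_k(s)\ell_k'(s)|y-x(s)z|^2$, which is a Lipschitz function of $x(s)$. With (3.2), this covers $|h|\ge1$.

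For the second inequality, functions without an argument are evaluated at $s$. Put
$$\varphi=\theta(t)-\theta(s),\qquad q=|\sin\varphi|/\omega,\qquad D_k=(B_k(t)-B_k(s))f(t).$$
By (3.4), $\langle A_k(s),U_k(s)\rangle=0$ and
$$\langle A_k(s),U_k(t)\rangle=\nu_k(t)\big[\alpha_k|D_k|^2+O(q|D_k|)+\beta_k\omega^2q^2-\varepsilon_k\omega\sin2\varphi\big]. \tag{3.6}$$
We claim that
$$|D_k|=d+O(q)+o(d),\qquad \sum_k\nu_k(t)\varepsilon_k\omega\sin2\varphi-\int_s^t\delta=o(d^2), \tag{3.7}$$
where the $O$-constants in (3.6) and (3.7) do not depend on $\Lambda$. There are three cases.

*Case $|h|\le1/\omega$.* Here $q\asymp|h|$, and both $|D_k|$ and $d$ are $O(|h|)$. This gives the first claim. Next, $\sin2\varphi=2\omega h+O(\omega^2h^2)$ and $\nu_k(t)=\nu_k+O(\omega|h|)$, so the sum in (3.7) equals $\delta h+O(h^2/\omega)$. Since $p_++p_-$ is constant,
$$\delta'=2\Lambda p_+'(\Theta)(\nu_+-\nu_-)+O(\omega^{-1})=o(1).$$
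The integral in (3.7) is therefore $\delta h+o(h^2)$.

*Case $1/\omega\le|h|\le1$.* By (3.3),
$$\zeta_k(t)-\zeta_k(s)=x(t)-x(s)+O(\omega^{-2}),\qquad |\eta_k(t)-\eta_k(s)|=O(q+|h|/\omega).$$
This gives the first claim. Both terms in the second claim are $O(\omega^{-2}|h|)=o(h^2)$.

*Case $|h|\ge1$.* Both claims follow from (3.2) and $B_kz=xz+O(|z|/\omega)$.

Now insert (3.7) and (3.5) into (3.6), and use (3.1) at the arguments $s$ and $\Theta$. We obtain
$$\bar F(t)-\bar F(s)-\langle A(s),U(t)-U(s)\rangle\ge\big(\tfrac8{17}-o(1)\big)(d^2+\Lambda q^2)-C_0(dq+q^2),$$
with $C_0$ independent of $\Lambda$. For $\Lambda$ large, and then $s_0$ large, the right side is at least $d^2/4$. ∎

We next interpolate these data, leaving room for a correction. The argument is the conjugacy construction of smooth convex interpolation [13]; see also [3].

**Lemma 3.6.** *There is a constant $L$ with the following property for all large $s_0$. Let $P(s)=(P_+(s),P_-(s))$ be Hermitian and $C^1$, with $\|P\|+\|P'\|\le s^{-10}$. Then there is a convex function $F_P$ with $L$-Lipschitz gradient such that*
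$$\nabla F_P(U(s))=A(s)+P(s),\qquad F_P(U(s))=\bar F(s)-\int_s^\infty\langle P,U'\rangle .$$
*Moreover, $\nabla F_P(X)$ is jointly continuous in $X$ and $P$, for uniform convergence of $P$.*

*Proof.* Call the two right-hand sides $W(s)$ and $v(s)$. Replacing $(A,\bar F)$ by $(W,v)$ changes the second expression in Lemma 3.5 by
$$\int_s^t\langle P(r)-P(s),U'(r)\rangle\,dr.$$
This is $O(s^{-9}h^2)$ for $|h|\le1$ and $O(\min\{s,t\}^{-8})$ otherwise, so it is $o(d^2)$. Likewise $\|P(t)-P(s)\|=o(d)$. Thus, for a fixed $L$,
$$v(t)-v(s)-\langle W(s),U(t)-U(s)\rangle\ge\frac{d^2}5\ge\frac{\|W(t)-W(s)\|^2}{2L}. \tag{3.8}$$
The function
$$\Psi(Z)=\sup_{s\ge s_0}\Big\{\langle Z,U(s)\rangle-v(s)+\frac{\|Z-W(s)\|^2}{2L}\Big\}$$
is finite and $1/L$-strongly convex. By (3.8), the supremum for $Z=W(t)$ is attained at $s=t$, so $U(t)\in\partial\Psi(W(t))$. The conjugate $F_P=\Psi^*$ therefore has the required values and gradients.

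Finally, $\Psi$ depends continuously on $P$, locally uniformly in $Z$. Hence so does the maximizer $\nabla F_P(X)$ of the strongly concave function $\langle\cdot,X\rangle-\Psi$. ∎

*Proof of Theorem 3.1.*

**Step 1: the schedule.** Both agents make their first update at epoch $0$. Put $T_k(s)=\int_{s_0}^s\rho_k$. For $m\ge2$, give the $m$-th update of agent $k$ the *label* $s$ determined by
$$T_k(s)=\sum_{2\le i<m}i^{-a}.$$
Perform these updates one at a time in order of their labels, breaking ties arbitrarily.

Let $\bar\rho_k=\omega e^{\psi_k}/p_k(s)$. Over one period of $b_k(\Theta)$, both $\bar\rho_k$ and $\Theta'$ vary by a factor tending to one. Since $b_k$ has mean one, $T_k(s)\sim\int_{s_0}^s\bar\rho_k$ as $s\to\infty$. Also $\bar\rho_\mp(s+\pi)\sim\bar\rho_\pm(s)$, so
$$T_\mp(s)\le T_\mp(s+\pi)\sim T_\pm(s).$$
Hence $T_+\sim T_-$. As $n_k\sim((1-a)T_k)^{1/(1-a)}$, assertion 1 follows.

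The two agents' current step-sizes are thus comparable, and $\rho_\pm/\rho_\mp=O(e^{2\omega})$. So waiting times are $e^{O(\omega)}$. Since $\log n\asymp s^{15/16}$, assertion 2 follows.

**Step 2: an exact orbit.** Let $s_{i+1}=s_i+s_i^{-5}$ and $J_i=[s_i,s_{i+1})$. On $J_i$ we have $\rho_k=(1+o(1))\rho_k(s_i)$. Choose smooth bumps $\chi_i\ge0$ supported inside $J_i$, with integral one and with $|\chi_i|+|\chi_i'|=O(s_i^{10})$.

Put $r_k^i=\rho_k(s_i)e^{-\omega(s_i)}$, and note that $r_k^i\ge e^{\omega(s_i)}$. Let $\mathcal E$ be the set of Hermitian sequences $e=(e_k^i)_{i\ge0,\,k=\pm}$ with $\|e_k^i\|\le r_k^i$. It is convex and compact in the product topology. For $e\in\mathcal E$, define
$$P_k(s)=\chi_i(s)\,e_k^i/\rho_k(s_i)\qquad(s\in J_i).$$
This $P$ satisfies the hypothesis of Lemma 3.6.

For each $i$ separately, run the updates with labels in $J_i$ on the objective $F_P$, starting from $Y_k=-G_k(s_i)+e_k^i$. Let $e_k(s)=Y_k+G_k(s)$ be the error when the run reaches label $s$. As long as $\|e_k(s)\|\le2r_k^i$ for both agents, (2.2) gives
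$$\|X-U(s)\|=O(\omega^4e^{-\omega}). \tag{3.9}$$
The gradient used is then $A(s)+P(s)+O(\omega^4e^{-\omega})$.

The steps of agent $k$ with labels in any interval sum to the integral of $\rho_k$ over it, up to $O(1)$. Since $A+P$ and its derivative are bounded, summation by parts gives
$$\begin{aligned}e_k(s)&=e_k^i-\int_{s_i}^s\rho_kP_k+O\big(1+s_i^{-5}\omega^4r_k^i\big)\\&=\Big(1-\int_{s_i}^s\chi_i\Big)e_k^i+o(r_k^i).\end{aligned}$$
By induction over the updates, the bound $2r_k^i$ holds throughout $J_i$. The final error $\tilde e_k^{\,i+1}$ is $o(r_k^i)$, so its norm is at most $r_k^{i+1}$.

With $\tilde e^{\,0}=0$, the map $e\mapsto\tilde e$ sends $\mathcal E$ into itself. Each of its coordinates involves finitely many updates, so it is continuous by Lemma 3.6. By the Schauder–Tychonoff theorem, it has a fixed point. For the corresponding $P$, the separate runs join into one orbit of (XL), which starts at $-G(s_0)$ and satisfies (3.9) forever.

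**Step 3: the orbit is suboptimal.** Along this orbit, $F_P(X(n))\to0$ and $F_P(X(n))\ge-o(1)$. For $t=s+\pi$ we have $d\ge1/2$, so (3.8) gives
$$\langle\nabla F_P(U(s)),U(t)-U(s)\rangle\le-\tfrac1{20}+o(1).$$
By the descent lemma, $F_P\le-c$ at some point of the segment $[U(s),U(t)]$, where $c>0$ does not depend on $s_0$.

**Step 4: initialization and uniqueness.** Let $X^0=(I/6,I/6)$ and $W=G(s_0)-\nabla F_P(X^0)$. Define
$$F_1(X)=F_P(X)+\frac1{2s_0}\big(s_0+\langle W,X-X^0\rangle\big)_+^2 .$$
Then $F_1(X^0)>0$ and $\nabla F_1(X^0)=G(s_0)$. The first epoch therefore takes $Y(0)=0$ to $-G(s_0)$. Furthermore,
$$\langle G_k(s_0),U_k(s)\rangle\le\big(\tfrac14+o(1)\big)R_k(s_0),\qquad\langle G_k(s_0),I/6\rangle\ge\tfrac23R_k(s_0).$$
So the added term vanishes within a fixed distance of the convex hull of the $U(s)$. It affects neither the later iterates nor Step 3.

Write $\min_{\mathcal X}F_1=F_1(X^*)=-4\kappa$, where $4\kappa\ge c$. Put $F_2=-3\kappa+\kappa\|X-X^*\|^2/4$, which is at most $-2\kappa$ on $\mathcal X$. Take a smooth convex function $\phi$ with $\phi(t)=|t|$ for $|t|\ge\kappa$, and let
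$$F=\tfrac12\big(F_1+F_2+\phi(F_1-F_2)\big).$$
This smoothed maximum is convex and has locally Lipschitz gradient. It equals $F_1$ near every iterate, since $F_1>-\kappa$ there. It is at least $F_2$, with equality at $X^*$. Thus $X^*$ is its unique minimizer, and $F(X(n))\to0>-3\kappa=F(X^*)$. ∎

### 3.3. Convergence under regular schedules

To prove Theorem 3.2, we first remove the noise and delays. We then show that the limiting value of $F$ is optimal on larger and larger faces of $\mathcal X$, which correspond to the different orders of magnitude in the spectra of the scores.

**Lemma 3.7.** *Let $\tau\ge0$, let Assumption 1 hold, and put $W_k(n)=V_k(X(n))+\tau Y_k(n)$. Almost surely, $\tau Y(n)$ is bounded, $F_\tau(X(n))$ converges, and*
$$\sum_n\gamma_k(n)\langle W_k(n),DQ(Y_k(n))W_k(n)\rangle<\infty. \tag{3.10}$$
*Moreover, as $n\to\infty$ and uniformly in $m\ge n$,*
$$\|X_k(m)-X_k(n)\|\le o(1)\Big(1+\sum_{n\le i<m}\gamma_k(i)\Big). \tag{3.11}$$
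*If $\tau=0$, the matrices $G_k(n):=I-\log X_k(n)$ satisfy, in the same sense,*
$$G_k(m)-G_k(n)=\sum_{n\le i<m}\gamma_k(i)A_k(X(i))+o(1). \tag{3.12}$$

*Proof.* By martingale convergence, $\sum_n\gamma_k(n)\langle P(n),\xi_k(n)\rangle$ converges almost surely for each adapted, almost surely bounded sequence $P(n)$. Also $\sum_n\gamma_k(n)^2\|\xi_k(n)\|^2<\infty$ almost surely.

If $\tau>0$, the sequence $\tilde Y_k(n)=Y_k(n)-\sum_{i\ge n}\gamma_k(i)\xi_k(i)$ eventually satisfies
$$\|\tilde Y_k(n+1)\|\le(1-\tau\gamma_k(n))\|\tilde Y_k(n)\|+C\gamma_k(n),$$
so $Y$ is bounded. For every $\tau\ge0$, it follows that the increments of $Y$ are square summable. The gradient errors caused by delays are then square summable too, so their products with $\gamma_k(n)$ are summable.

Let $\Psi$ have a bounded Lipschitz gradient, where local bounds suffice if $\tau>0$. Taylor's formula now gives, uniformly in $m\ge n$,
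$$\Psi(Y(m))-\Psi(Y(n))=-\sum_{n\le i<m}\sum_k\gamma_k(i)\langle\nabla_k\Psi(Y(i)),W_k(i)\rangle+o(1).$$
The function $\Psi=F_\tau\circ Q$ is bounded and has $\nabla_k\Psi=DQ(Y_k)W_k$. This gives (3.10) and the convergence of $F_\tau(X(n))$. Taking for $\Psi$ the coordinates of $Q(Y_k)$ gives (3.11), by Cauchy–Schwarz and (3.10). The coordinates of $G_k=(1+\Phi(Y_k))I-Y_k$ give (3.12). ∎

Now let $\tau=0$. Fix a sample path on which Lemma 3.7 and (R) hold, and put $F_\infty=\lim F(X(n))$. Write $X[j]$ and $G_k[j]$ for the values at the start of round $j$. Since the total step in a round is bounded, (3.11) and (3.12) imply
$$G_k[j']-G_k[j]=\sum_{j\le i<j'}\Gamma_k(\{i\})A_k(X[i])+o(1)\big(1+\Gamma_k([j,j'))\big). \tag{3.13}$$
We also have
$$G_k\succeq I,\qquad\langle G_k,X_k\rangle\le1+\log M_k. \tag{3.14}$$

Consider intervals $I_n=[j_n,j_n+R_n)$ of rounds with $j_n\to\infty$. Put $\lambda_k=\Gamma_k(I_n)$, suppressing the index $n$. We call the sequence $(I_n)$ a *blow-up* if:

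- $X[j_n]$ converges to some $X$;
- each $\lambda_k$, and each eigenvalue of $G_k[j_n]/\lambda_k$, converges in $[0,\infty]$;
- corresponding orthonormal eigenbases converge.

Every such sequence of intervals has a subsequence which is a blow-up.

Let $E_k$ be the span of the limiting eigenvectors with finite limiting eigenvalue. The *dimension* of the blow-up is $\sum_k\dim E_k$. Its *feasible set* is $\mathcal Z=\prod_k\mathcal Z_k$, where
$$\mathcal Z_k=\begin{cases}\{Z_k\in\mathcal X_k:\operatorname{range}Z_k\subseteq E_k\}&\text{if }E_k\ne0,\\ \{X_k\}&\text{if }E_k=0.\end{cases}$$
By (3.14), $E_k=0$ exactly when $\lambda_k\to0$, and $X\in\mathcal Z$.

**Proposition 3.8.** *Every blow-up satisfies $\min_{\mathcal Z}F=F_\infty$.*

*Proof.* We use induction on the dimension $d$. The case $d=0$ is trivial, so let $d\ge1$. We pass to subsequences freely.

**Step 1: choosing the scale.** We use the point-picking device familiar from geometric analysis. Let $r(j)$ be the least $R\ge1$ for which, counting over all agents, at least $d$ eigenvalues of the $G_k[j]$ are at most the respective $\Gamma_k([j,j+R))$. By (R), $r(j_n)=O(R_n)$.

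Again by (R), we may choose integers $N_n\to\infty$ so slowly that
$$\bar\lambda_k=\Gamma_k([j_n,j_n+N_n^2R_n))$$
is negligible compared with every eigenvalue of $G_k[j_n]$ not associated with $E_k$.

Start from $j=j_n$. As long as some $j'\in[j,j+N_nr(j)]$ has $r(j')<r(j)/2$, replace $j$ by $j'$. This process stops at some $j_n'\le j_n+2N_nr(j_n)$.

The intervals $[j_n',j_n'+r(j_n'))$ yield a blow-up of dimension at least $d$, with total steps at most $\bar\lambda_k$. By (3.13), $G_k[j_n']=G_k[j_n]+O(\bar\lambda_k)+o(1)$. The subspaces of the new blow-up are therefore contained in the $E_k$, and equal to them by dimension. If $E_k=0$, then $\bar\lambda_k\to0$, and (3.11) shows that $X_k$ is unchanged.

The new blow-up thus has the same feasible set, so we may assume that
$$r(j)\ge R_n/2\qquad\text{for }j_n\le j\le j_n+N_nR_n. \tag{3.15}$$

**Step 2: reduction to constant gradients.** Put $j_n(t)=j_n+\lfloor tR_n\rfloor$. It suffices to prove that, for each $t$,
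$$\max_{j_n\le j\le j_n(t)}\|A(X[j])-A(X)\|\to0. \tag{3.16}$$
Indeed, let $v\in E_k$ be a unit vector, and choose $v_n\to v$ with $v_n^\dagger G_k[j_n]v_n\le C\lambda_k$. Positivity of $G_k[j_n(t)]$, together with (3.13) and (3.16), gives
$$0\le C+\frac{\Gamma_k([j_n,j_n(t)))}{\lambda_k}\,v^\dagger A_k(X)v+o(1).$$
By (R), the ratio is arbitrarily large when $t$ is large. Hence $A_k(X)\succeq0$ on $E_k$, and (2.1) shows that $X$ minimizes $F$ on $\mathcal Z$.

Call agent $k$ *fast* if $\lambda_k\to\infty$. If no agent is fast, (3.16) follows from (3.11). So assume that some agent is fast, in which case $R_n\to\infty$.

**Step 3: the limiting dynamics.** Let $k$ be fast. By (R), (3.13) and the Arzelà–Ascoli argument, we may assume that
$$\frac{\Gamma_k([j_n,j_n(t)))}{\lambda_k}\to\mu_k(t),\qquad\frac{G_k[j_n(t)]-G_k[j_n]}{\lambda_k}\to S_k(t)$$
locally uniformly. The limits are continuous, and $\mu_k$ is strictly increasing.

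Let $\bar G_k(0)$ be the operator on $E_k$ given by the finite limiting eigenvalues and their eigenvectors. Let $\bar G_k(t)$ be $\bar G_k(0)$ plus the compression of $S_k(t)$ to $E_k$.

Suppose $t_n\to t$. By Weyl's inequalities, exactly $\dim E_k$ eigenvalues of $G_k[j_n(t_n)]/\lambda_k$ stay bounded, and the others tend to infinity. The eigenvectors of the bounded ones approach $E_k$. Projecting the eigenvalue equation onto the spectral subspace of $G_k[j_n]$ that tends to $E_k$ shows that the limiting eigenpairs are those of $\bar G_k(t)$. In particular, $\bar G_k(t)\succeq0$.

Let $\mathcal Z(t)$ consist of the $Z\in\mathcal X$ with $\operatorname{range}Z_k\subseteq\ker\bar G_k(t)$ for fast $k$, and $Z_k=X_k$ otherwise. Let $\mathcal C(t)$ be the set of limit points of all sequences $X[j_n(t_n)]$ with $t_n\to t$. By (3.11) and (3.14), $\mathcal C(t)\subseteq\mathcal Z(t)$. Also $F=F_\infty$ on $\mathcal C(t)$.

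Consider the intervals $[j_n(t),j_n(t)+R_n')$, where $R_n'/R_n\to0$. Their total steps are $o(\lambda_k)$ by (R). If $R_n'/R_n$ tends to zero slowly enough, these totals still exceed all eigenvalues of $G_k[j_n(t)]$ that are $o(\lambda_k)$. The intervals then yield a blow-up with feasible set $\mathcal Z(t)$. Its dimension is less than $d$, since otherwise $r(j_n(t))\le R_n'$, contradicting (3.15).

By induction, every point of $\mathcal C(t)$ minimizes $F$ on $\mathcal Z(t)$. Apply (2.1) to two such points. Every term in its sum is nonnegative, so all terms vanish and the two gradients agree. Thus $V$ and $A$ take single values $V(t)$ and $A(t)$ on $\mathcal C(t)$.

The graph of $\mathcal C$ is closed. Hence $V(t)$ and $A(t)$ are continuous, and $A(X[j_n(t)])\to A(t)$ locally uniformly. For fast $k$, with operators compressed to $E_k$, we obtain
$$\bar G_k(s)-\bar G_k(t)=\int_t^sA_k\,d\mu_k,\qquad A_k(s)\succeq0\ \text{ on }\ker\bar G_k(s). \tag{3.17}$$

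**Step 4: the limiting gradient is constant.** Fix $s>0$. Let $\beta>0$ be a lower bound for the positive eigenvalues of all the $\bar G_k(s)$. For $t<s$, put
$$\sigma(t)=\max_{t\le r\le s}\|V(r)-V(s)\|,\qquad m_k=\mu_k(s)-\mu_k(t).$$
Let $k$ be fast, let $u\in\ker\bar G_k(t)$ be a unit vector, and let $w$ be its component orthogonal to $\ker\bar G_k(s)$. By (3.17),
$$\bar G_k(s)u=m_k\big(A_k(s)u+z+cu\big),$$
where $|z|\le\sigma(t)$ and $c$ is a bounded real number. Pairing with $w$ gives
$$\operatorname{Re}w^\dagger A_k(s)u\ge(\beta/m_k-C)|w|^2-\sigma(t)|w|.$$
For $t$ close to $s$, the second part of (3.17) now gives
$$\begin{aligned}u^\dagger A_k(s)u&=(u-w)^\dagger A_k(s)(u-w)+2\operatorname{Re}w^\dagger A_k(s)u-w^\dagger A_k(s)w\\&\ge\frac\beta{m_k}|w|^2-2\sigma(t)|w|\ \ge\ -\frac{m_k\sigma(t)^2}{\beta}.\end{aligned} \tag{3.18}$$
Apply (2.1) to a point of $\mathcal C(s)$ and a point $Z\in\mathcal C(t)$. Agents that are not fast contribute nothing, so
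$$\frac{\|V(t)-V(s)\|^2}{2L}\le-\sum_{k\text{ fast}}\langle A_k(s),Z_k\rangle\le\frac{\sigma(t)^2}\beta\sum_{k\text{ fast}}m_k. \tag{3.19}$$
Since $m_k\to0$ as $t\uparrow s$, we have $\|V(t)-V(s)\|\le\sigma(t)/2$ on some interval $[t_0,s]$ with $t_0<s$. Taking the maximum over this interval gives $\sigma(t_0)=0$. By (3.18) and (3.19), each $\langle A_k(s),Z_k\rangle$ then vanishes, so $A(t)=A(s)$ on $[t_0,s]$.

A continuous function that is constant on a left neighborhood of every $s>0$ is constant on $[0,\infty)$. This proves (3.16). ∎

*Proof of Theorem 3.2.* Take $j_n=n$, and take $R_n$ so large that $\Gamma_k(I_n)\ge\|G_k[j_n]\|$ for all $k$. Any resulting blow-up has feasible set $\mathcal X$. By Proposition 3.8, $F_\infty=\min_{\mathcal X}F$. ∎

### 3.4. Discounted learning under arbitrary schedules

*Proof of Theorem 3.4.* By Lemma 3.7, the scores are bounded. Hence $X(n)$ stays in a compact set of positive-definite profiles, and $DQ(Y_k(n))$ is uniformly positive on traceless matrices. Let $W_k^\circ(X)$ be the traceless part of $\nabla_kF_\tau(X)$. Then (3.10) gives
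$$\sum_n\gamma_k(n)\|W_k^\circ(X(n))\|^2<\infty. \tag{3.20}$$

Let $\bar X$ be a limit point, and let $S=\{k:W_k^\circ(\bar X)=0\}$. By (3.20), agents outside $S$ take a finite total step while $X(n)$ lies in a sufficiently small ball around $\bar X$.

Suppose $X(n)\not\to\bar X$. Then, for a small enough ball, there are arbitrarily late passages from points tending to $\bar X$ to a first exit from the ball. By (3.11), the exit points have a limit point $X'\ne\bar X$ with $X_k'=\bar X_k$ for all $k\notin S$. Since $F_\tau(X(n))$ converges, $F_\tau(X')=F_\tau(\bar X)$. But $F_\tau$ is strictly convex, so $\bar X$ is its unique minimizer when the blocks outside $S$ are held fixed. This is a contradiction.

Thus $X(n)\to\bar X$. Since $\sum_n\gamma_k(n)=\infty$, (3.20) forces $W_k^\circ(\bar X)=0$ for every $k$, so $\bar X$ minimizes $F_\tau$. ∎

## 4. Applications to Wireless Networks

### 4.1. Problem formulation

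Consider a Gaussian multiple access channel with channel matrices $H_k$ and unit transmit powers. Its sum rate is
$$\mathcal R(X)=\mathbb E\log\det W,\qquad W=I+\sum_kH_kX_kH_k^\dagger .$$
For bounded channels, $F=-\mathcal R$ satisfies our standing assumptions. Undiscounted learning therefore attains the sum capacity in all cases of Corollary 3.3, despite fading, noise and delays.

The objective in Theorem 3.1 was built for its schedule. We now show that the sum rate itself can defeat the algorithm if the schedule is unrestricted.

### 4.2. A channel on which asynchronous learning misses capacity

**Theorem 4.1.** *There is a static channel with 20 two-antenna users and 21 receive antennas with the following property. For any local step-sizes $\gamma_m\in(0,1]$ with $\sum_m\gamma_m=\infty$, there are initial scores and a schedule, in which every user updates infinitely often, such that (XL) with $\tau=0$, no noise and no delays satisfies*
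$$\lim_{n\to\infty}\mathcal R(X(n))\le\max_{\mathcal X}\mathcal R-\log\tfrac{25}{24}.$$

*Proof.* **The channel.** Take an orthonormal basis of $\mathbb R^{21}$ consisting of $c$, the vectors $p_k$, and the vectors $r_{ki}$, where $1\le k\le4$ and $0\le i\le3$. Write $u(\varphi)=(\cos\varphi,\sin\varphi)^\top$. There are four *main users* and sixteen *helpers*, with channels
$$H_k=[\,c,\ \sqrt{\sigma_k}\,p_k\,],\qquad H_{ki}=\big[\,r_{ki},\ \tfrac12H_ku(i\pi/4-\pi/8)\,\big].$$
Here $\sigma_1=\sigma_2=1/2$ and $\sigma_3=\sigma_4=1/3$. An update adds $\gamma H^\dagger W^{-1}H$ to the user's score.

A helper with diagonal score plays $\operatorname{diag}(1-\epsilon,\epsilon)$. Its rate gradient is diagonal, with first entry in $[1/2,1]$ and second entry in $[0,1/4]$. Repeated updates thus decrease its *leakage* $\epsilon$ to zero, by a factor of at most $e$ per step.

A main user has a real score with top eigenvector $u(\varphi)$ and eigenvalue gap $g$. It plays $u(\varphi)u(\varphi)^\top+O(e^{-g})$.

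**An ideal cycle.** First ignore all leakages and exponentially small terms. Let $S$ be the set of main users beaming along $c$, the others beaming along their $p_k$. Consider the cycle
$$\{1,3\}\to\{3\}\to\{2,3\}\to\{2,3,4\}\to\{2,4\}\to\{4\}\to\{1,4\}\to\{1,3,4\}\to\{1,3\}.$$
In each transition, one user $k$ increases its angle by $\pi/2$. Its effective channel is
$$J_k=H_k^\dagger(W-H_kX_kH_k^\dagger)^{-1}H_k=\operatorname{diag}\big((1+|S\setminus\{k\}|)^{-1},\sigma_k\big),$$
and this equals $\sigma_kI$ in every transition. The sum rate is therefore constant along the cycle, and equal to $\log(6\cdot2^{16})$. By contrast, if users 3 and 4 beam along $c$ while users 1 and 2 play $I/2$, the sum rate is $\log(\frac{25}4\cdot2^{16})$. It remains to make the algorithm approach the cycle.

**One update.** Let a main user play $uu^\top$, and put $v=u(\varphi+\pi/2)$. Its rate gradient is
$$D=J_k-\frac{J_kuu^\top J_k}{1+u^\top J_ku}.$$
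The changes in its angle and gap satisfy
$$\tan(2\Delta\varphi)=\frac{2\gamma D_{uv}}{g+O(\gamma)},\qquad \Delta g=\gamma\big(D_{uu}-D_{vv}+O(1/g)\big), \tag{4.1}$$
where $D_{uv}=u^\top J_kv/(1+u^\top J_ku)$. For finite $g$, the entries of $D$ have an additional error $O(e^{-g})$.

**The schedule.** Split each transition into two *stages* of angle $\pi/4$. To the stage in which user $k$ starts at angle $i\pi/4$ modulo $\pi$, assign helper $(k,i)$. Each helper serves once in each cycle of sixteen stages.

Put $\delta_j=\delta_0\kappa^j$, where $\kappa$ is chosen small first and $\delta_0$ small afterwards. We maintain the following at the start of stage $j\ge0$:

- for $0\le l<16$, the helper of stage $j+l$ has leakage in $(\delta_{j+l}/e,\delta_{j+l}]$;
- every main angle is within $O_\kappa(\delta_j)$ of its ideal value;
- every main gap is at least $\delta_j^{-2}$.

Initially, take the prescribed leakages, the exact ideal angles, and gaps $\exp(\delta_0^{-2})$.

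*Turning.* In stage $j$, update only the moving user $k$, until it first reaches its target angle. Write $\delta=\delta_j$. To first order, an angular error of another main user $l$ perturbs $W$ by a multiple of $cp_l^\top+p_lc^\top$, which has no first-order effect on $J_k$. Hence
$$J_k=\sigma_kI-\tfrac14\epsilon\sigma_k^2\,u(\psi)u(\psi)^\top+O(\kappa\delta)+O_\kappa(\delta^2),$$
where $\psi=i\pi/4-\pi/8$ and $\epsilon$ is the leakage of the assigned helper.

Up to a negligible error, $\varphi-\psi$ stays in $[\pi/8,3\pi/8]$ modulo $\pi$. The leading term of $u^\top J_kv$ is $\frac18\epsilon\sigma_k^2\sin2(\varphi-\psi)$, so $D_{uv}$ is positive and of order $\delta$. Also $D_{uu}-D_{vv}=-\sigma_k^2/(1+\sigma_k)+O(\delta)$. By (4.1),
$$-\Delta g\asymp\gamma,\qquad\Delta\varphi\asymp-\delta\,\Delta\log g .$$
Provided the gap remains at least $\delta^{-2}$, the target is therefore reached after finitely many updates. The overshoot is at most $\delta$, and the gap shrinks by a factor of at most $e^{C/\delta}$. After this, update the assigned helper until its leakage is at most $\delta_{j+16}$.

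*Restoring the gaps.* On arrival at $\{3\}$, $\{2,3,4\}$, $\{4\}$ and $\{1,3,4\}$, update user $3$, $1$, $4$ and $2$, respectively. At the ideal profile, users 3 and 4 have $(D_{uu},D_{vv})=(1/2,1/3)$, while users 1 and 2 have $(1/3,1/4)$. So the gap increases by at least a constant multiple of $\gamma$ per update.

In these four cases, the ideal beam is the simple top eigenvector of the ideal $J_k$. An angular error $\vartheta$ therefore gives $D_{uv}=-c_0\vartheta(1+o(1))+O(\delta)$ with $c_0>0$. By (4.1), the error never exceeds the larger of its initial size and $C\delta$. Continue until $g\ge\exp(\delta^{-2})$.

Before its next restoration, a user turns in only four stages, each with parameter at least $\kappa^{16}\delta$. For small $\delta_0$, its gap thus stays above $\exp(\delta^{-2}/2)$, which gives all the required gap bounds. Its angular error is reset whenever it turns, so the angular bounds persist as well.

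The construction therefore continues forever, and every user updates infinitely often. Since $\delta_j\to0$, the iterates approach the ideal cycle. ∎

For square-summable step-sizes, Theorem 3.4 applies to this same schedule. The discounted algorithm then comes within $20\tau\log2$ of capacity.

## 5. Conclusions

The discount in matrix exponential learning changes which schedules the method tolerates. With a fixed discount, the order of updates is irrelevant to convergence. Without one, regular schedules give exact optimization, but equal update frequencies and subpolynomial waiting times do not.

Three questions remain open. The first is the exact growth of waiting times at which failure begins, between bounded and $\exp(O((\log n)^{14/15}))$. The second is whether Theorem 3.1 can hold for an analytic objective: ours is only shown to have a Lipschitz gradient, while Theorem 4.1 uses prepared initial scores and a very uneven schedule. The third is to find a convergence rate in Theorem 3.2, which our compactness argument does not provide.
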